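# A short proof of the Wiener kernel error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wiener kernel error bound of Molodchyk, Teutsch, and Faulwasser controls the error of Gaussian Process (GP) regression by a bias term and a noise term. Earlier derivations of the bias term expand a squared norm and simplify products of inverse matrices. We give a proof without this calculation. A single instance of the reproducing property is applied to the unknown function and to the posterior covariance. The first substitution gives the regression error, and the second gives the constant in the bound. The proof needs no auxiliary lemma or cited concentration inequality, and it yields the original bound with half the failure probability.

## I. INTRODUCTION

Safe Bayesian optimization accepts an action only if a surrogate model certifies that it satisfies the constraints [1]. Such a certificate requires a bound on the error of the surrogate. For GP surrogates of functions in a Reproducing Kernel Hilbert Space (RKHS), the usual bounds are multiples of the posterior standard deviation [2], [3].

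Molodchyk, Teutsch, and Faulwasser [4, Thm. 1] obtain a finer bound by splitting the posterior variance in two. One part is the Wiener kernel variance [5], which is caused by measurement noise. The other part is the squared worst-case bias over the unit ball of the RKHS. Most of their proof is spent on this splitting, which had appeared earlier in the work of Vakili et al. [6, Prop. 1].

In this note, we observe that the splitting needs no separate derivation: *it is the formula for the bias, applied to the posterior covariance in place of the unknown function.* The values of the posterior covariance that enter this formula can be read off from the definitions. The whole theorem then follows in a few lines.

Section II fixes the setting, and Section III states the bound and reviews earlier arguments. Section IV contains the proof. Section V uses an example to delimit the scope of the theorem, and Section VI concludes.

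*Notation:* We write $\mathbb I_D\doteq\{1,\dots,D\}$, $\mathbf I$ for the identity matrix, and $\|\cdot\|$ for the Euclidean norm. The Gaussian distribution with mean $m$ and variance $s^2\ge0$ is $\mathcal N(m,s^2)$. Throughout, $Z\sim\mathcal N(0,1)$.

## II. PRELIMINARIES

### A. Gaussian Processes and Reproducing Kernels

Let $k$ be a symmetric, positive semi-definite kernel on a set $\mathcal X\neq\emptyset$. Its RKHS $\mathcal H_k$ is a Hilbert space of functions $\mathcal X\to\mathbb R$, possibly of infinite dimension. By definition [7], it contains every $k(\cdot,x)$ and has the reproducing property

$$
\langle h,k(\cdot,x)\rangle_{\mathcal H_k}=h(x),\qquad h\in\mathcal H_k,\ x\in\mathcal X. \tag{1}
$$

**Assumption 1 (Data).** The unknown function $f\in\mathcal H_k$ satisfies $\|f\|_{\mathcal H_k}\le B$. The inputs $x_1,\dots,x_D\in\mathcal X$ are arbitrary but nonrandom, with repetitions allowed. The labels are $y_i=f(x_i)+M_i$, where the $M_i\sim\mathcal N(0,\sigma_M^2)$ are independent. □

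Let $\mathbf y$ and $\mathbf M$ be the vectors of labels and noise variables. Set $\mathbf K\doteq[k(x_i,x_j)]_{i,j\in\mathbb I_D}$ and $\mathbf k(x)\doteq[k(x_i,x)]_{i\in\mathbb I_D}$. The GP posterior mean and variance are

$$
\begin{aligned}
\mu(x)&\doteq\mathbf k(x)^\top(\mathbf K+\sigma_M^2\mathbf I)^{-1}\mathbf y,\\
\sigma_{\rm GP}^2(x)&\doteq k(x,x)-\mathbf k(x)^\top(\mathbf K+\sigma_M^2\mathbf I)^{-1}\mathbf k(x).
\end{aligned}
$$

The inverse exists if $\sigma_M>0$. We also allow $\sigma_M=0$ when $\mathbf K$ is invertible.

### B. Wiener Kernel Regression

From Wiener kernel regression [4], [5], we need only the definition

$$
\sigma_{\rm WK}^2(x)\doteq\sigma_M^2\,\mathbf k(x)^\top(\mathbf K+\sigma_M^2\mathbf I)^{-2}\mathbf k(x).
$$

For given $x$, let $\mathbf q\in\mathbb R^D$ be the vector of regression weights, that is, the solution of

$$
(\mathbf K+\sigma_M^2\mathbf I)\,\mathbf q=\mathbf k(x). \tag{2}
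$$

Since $\mathbf K$ is symmetric, the three definitions read

$$
\mu(x)=\mathbf q^\top\mathbf y,\qquad
\sigma_{\rm GP}^2(x)=k(x,x)-\mathbf q^\top\mathbf k(x),\qquad
\sigma_{\rm WK}^2(x)=\sigma_M^2\|\mathbf q\|^2. \tag{3}
$$

## III. PROBLEM STATEMENT

The main theorem of [4], stated there as Theorem 1 in terms of Definition 3, asserts that for every $x\in\mathcal X$ and $\delta\in(0,1)$,

$$
\mathbb P\Big[\,|f(x)-\mu(x)|\le B\sqrt{\sigma_{\rm GP}^2(x)-\sigma_{\rm WK}^2(x)}+\beta_{\rm WK}(\delta)\,\sigma_{\rm WK}(x)\Big]\ge1-\delta, \tag{4}
$$

where $\beta_{\rm WK}(\delta)\doteq\sqrt{2\ln(2/\delta)}$. Our aim is to derive (4) directly from (1)–(3).

**Remark 1 (Overview of existing arguments).** The proof in [4] separates bias from noise and applies the Cauchy–Schwarz inequality to the bias. We keep these two standard steps. They leave the norm of a combination of kernel functions to be computed. In [4, Lem. 3], its square is expanded into a double sum and then reduced by six equalities of matrix algebra. The earlier identity [6, Prop. 1] rests on the same expansion, and a related worst-case description of the posterior variance is [8, Prop. 3.8]. Alternatively, one can work in feature space as in [3]. The variance difference is computed in this way in [4, App. A], using three Woodbury-type identities. The recent extension to non-Gaussian noise [9] retains the bias term of (4).

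Two known facts about the posterior covariance are close to our argument. Yang, Bhattacharya, and Pati [10, Sec. 2.1] identify it as the bias of a noise-free kernel ridge estimator, also in order to avoid matrix inverses. Srinivas et al. [2] use that its RKHS has the squared norm $\|h\|_{\mathcal H_k}^2+\sigma_M^{-2}\sum_i h(x_i)^2$, from which the splitting can also be deduced. We invoke none of these results. Table I summarizes the differences from [4]. □

**TABLE I.** Steps in the proof of (4)

| Step | Proof in [4] | Proof below |
|---|---|---|
| Constant in the bias term | Norm expansion and inverse-matrix algebra (Lem. 3) | One substitution in (6) |
| $\sigma_{\rm WK}^2\le\sigma_{\rm GP}^2$ | Separate statement (Lem. 4) | The same substitution |
| Noise term | General Hoeffding inequality, cited | One-line integral estimate |

## IV. MAIN RESULTS

We first prove a slightly stronger form of (4). We then recover two statements that accompany it in [4].

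**Theorem 1 (Wiener kernel error bound).** Let Assumption 1 hold. For every $x\in\mathcal X$ and $\beta\ge0$, we have $\sigma_{\rm WK}^2(x)\le\sigma_{\rm GP}^2(x)$, and

$$
|f(x)-\mu(x)|\le B\sqrt{\sigma_{\rm GP}^2(x)-\sigma_{\rm WK}^2(x)}+\beta\,\sigma_{\rm WK}(x) \tag{5}
$$

holds with probability at least $1-e^{-\beta^2/2}$. In particular, $\beta=\beta_{\rm WK}(\delta)$ gives (4), even with $1-\delta/2$ in place of $1-\delta$. □

*Proof.* Consider the posterior covariance with the point $x$, namely $c\doteq k(\cdot,x)-\sum_i q_i\,k(\cdot,x_i)\in\mathcal H_k$. By (1),

$$
\langle h,c\rangle_{\mathcal H_k}=h(x)-\sum_{i=1}^D q_i\,h(x_i)\qquad\text{for all }h\in\mathcal H_k. \tag{6}
$$

We have $c(x)=\sigma_{\rm GP}^2(x)$ by (3), and row $i$ of (2) says that $c(x_i)=\sigma_M^2q_i$. In view of (3), the choices $h=c$ and $h=f$ in (6) therefore give

$$
\|c\|_{\mathcal H_k}^2=\sigma_{\rm GP}^2(x)-\sigma_{\rm WK}^2(x),\qquad
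f(x)-\mu(x)=\langle f,c\rangle_{\mathcal H_k}-\mathbf q^\top\mathbf M. \tag{7}
$$

The first identity orders the two variances. Since $|\langle f,c\rangle_{\mathcal H_k}|\le B\|c\|_{\mathcal H_k}$, the bound (5) can fail only if $|\mathbf q^\top\mathbf M|>\beta\sigma_{\rm WK}(x)$. As $\mathbf q^\top\mathbf M\sim\mathcal N(0,\sigma_{\rm WK}^2(x))$, this event has probability at most

$$
\mathbb P[|Z|>\beta]=\sqrt{\tfrac2\pi}\int_0^\infty e^{-(\beta+u)^2/2}\,du
\le\sqrt{\tfrac2\pi}\int_0^\infty e^{-(\beta^2+u^2)/2}\,du=e^{-\beta^2/2}.\qquad\blacksquare
$$

The last line is the classical Gaussian tail estimate. It alone accounts for the factor of two gained over (4).

**Remark 2 (Sub-Gaussian noise).** The identities (7) do not depend on the noise distribution, so the extension in [4, Rem. 2] follows as well. Suppose that, for some $R>0$ and all $i\in\mathbb I_D$ and $\lambda\in\mathbb R$,

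$$
\mathbb E\big[e^{\lambda M_i}\mid M_1,\dots,M_{i-1}\big]\le e^{\lambda^2R^2/2}.
$$

Put $s\doteq R\|\mathbf q\|$. If $s=0$, the noise term vanishes. Otherwise, successive conditioning gives $\mathbb E[e^{\lambda\mathbf q^\top\mathbf M}]\le e^{\lambda^2s^2/2}$. Markov's inequality with $\lambda=\pm\beta/s$ then gives $\mathbb P[|\mathbf q^\top\mathbf M|>\beta s]\le2e^{-\beta^2/2}$. Hence (4) holds with its last summand replaced by $\beta_{\rm WK}(\delta)R\|\mathbf q\|$. For $R=\sigma_M$, it holds unchanged. □

The equality case of the variance inequality, obtained in feature space in [4, App. A], also follows from (7).

**Lemma 1 (Equality of the variances).** Let $\sigma_M>0$. Then $\sigma_{\rm WK}^2(x)=\sigma_{\rm GP}^2(x)$ if and only if $k(x,x)=0$. □

*Proof.* By (7), the variances agree exactly when $c=0$. In that case $q_i=c(x_i)/\sigma_M^2=0$ for all $i$, so $k(\cdot,x)=c=0$. Conversely, if $k(x,x)=\|k(\cdot,x)\|_{\mathcal H_k}^2=0$, then $\mathbf k(x)=0$. Hence $\mathbf q=0$ and $c=0$. ∎

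## V. EXAMPLE

Theorem 1 concerns one point $x$ at a time and nonrandom inputs. This is the setting of [4], where Definition 3 is pointwise and the proof treats $\mathbf K$ and $\mathbf k(x)$ as deterministic. The pointwise nature of the bound is also noted in [9, Sec. 1]. The following example shows that neither restriction can be dropped from (4).

Take $\mathcal X=\mathbb I_N$, with $k(x,x')=1$ for $x=x'$ and $k(x,x')=0$ otherwise. Let $\sigma_M=1$ and $f=0$, and fix any $B,\beta\ge0$. Suppose that $x$ has been sampled $n$ times, and let $S_n$ be the sum of the corresponding noise variables. Then (2) is solved by $q_i=1/(n+1)$ for $x_i=x$ and $q_i=0$ otherwise. Consequently,

$$
\mu(x)=\frac{S_n}{n+1},\qquad \sigma_{\rm GP}^2(x)=\frac1{n+1},\qquad \sigma_{\rm WK}^2(x)=\frac n{(n+1)^2},
$$

and (5) is equivalent to

$$
|S_n|\le B+\beta\sqrt n. \tag{8}
$$

*All points at once.* Let $N=D$ and $x_i=i$. The probability that (5) holds simultaneously on $\mathcal X$ is $\mathbb P[|Z|\le B+\beta]^D$, which tends to zero as $D\to\infty$.

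*Inputs that depend on earlier labels.* Here we use the classical optional stopping argument [11]. Let $N=2$. Sample the point $1$ until (8) first fails, and sample only the point $2$ afterwards. The law of the iterated logarithm [12] states that sums of independent standard Gaussians satisfy $\limsup_n|S_n|/\sqrt{2n\ln\ln n}=1$ almost surely. The switch therefore occurs almost surely, and the probability that (5) holds at the fixed point $x=1$ tends to zero as $D\to\infty$.

Adaptive sampling, as used in Bayesian optimization, thus calls for other bounds, such as [3, Thm. 2].

## VI. CONCLUSIONS

We proved the Wiener kernel error bound for arbitrary kernels by substituting two functions into the identity (6). The bound, the variance splitting, and the Gaussian tail estimate are all known. The contribution is the substitution $h=c$, which replaces the matrix calculation in the earlier proofs. Since (7) is purely algebraic, other noise models require only a tail estimate for the scalar $\mathbf q^\top\mathbf M$.
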